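# Learning Mixtures of Linear Classifiers Beyond Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary label is produced by one of $k$ linear classifiers in $\mathbb R^d$, chosen at random. Sun, Ioannidis and Montanari showed that $O(d)$ samples reveal the span of the classifiers when the features are Gaussian with a generic mean and the response is a symmetric analytic sigmoid. We recover every individual direction from $O(d)$ samples, for arbitrary unknown monotone responses and without genericity. The features may have any density whose logarithm has a bounded Hessian, provided this density is approximately known. For Gaussian features, and for regular features that become independent after whitening, the approximation is learned from the sample. The leading term of our error bound is minimax optimal in the dimension, the sample size, the weights and the conditioning. A statistical query lower bound shows that knowledge of the density cannot be replaced by decorrelation alone.

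## 1 Introduction

Mixture models are usually fitted by local search on the likelihood, and it is seldom known when this succeeds. Moment methods come with proofs. However, they tend to need large samples, because moments of order three and above are expensive to estimate in high dimension.

We study mixtures in which a label $Y\in\{-1,+1\}$ depends on features $X\in\mathbb R^d$ through
$$\Pr(Y=+1\mid X)=\sum_{\ell=1}^k p_\ell\, f_\ell(\langle u_\ell,X\rangle).\tag{1}$$
The unknown *profiles* $u_1,\dots,u_k$ are linearly independent.

Sun, Ioannidis and Montanari (2014), hereafter SIM, avoided high-order moments by a device they call mirroring. They estimate a vector $r$ in the positive cone of the profiles, flip the labels on one side of $r^\perp$, and diagonalize a covariance matrix weighted by the flipped labels. Their Theorem 1 states that the part of the span orthogonal to $r$ is found within angle $\epsilon$, except with probability $C_1\exp(-C_2n\epsilon^2/d)$. Three questions remain.

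*Feature distribution.* The theorem requires Gaussian features. SIM ask for this to be relaxed, and suggest that it should be enough for whitening to decorrelate the coordinates.

*Degenerate mixtures.* All components must share an analytic, symmetric response that is strictly concave on $[0,\infty)$. The feature mean must be generic or zero. In fact the argument for mean zero breaks down when $k=3$ (Appendix D).

*Statistical efficiency.* Only the span is estimated. The dependence on $k$, the weights and the conditioning is unspecified, and confidence $1-\delta$ costs $d\log(1/\delta)$ samples.

We address all three. Theorem 1 recovers each profile at rate $\sqrt{(d+\log(1/\delta))/n}$. It holds for all monotone responses and all densities with bounded log-Hessian, given an approximation of the score.

For Gaussian features with unknown mean and covariance, the constant is polynomial in $k$, the inverse weights and the conditioning (Corollary 1). The suggestion of SIM holds, under regularity conditions, if whitening makes the coordinates independent (Corollary 2). It fails for statistical query algorithms if the coordinates are only uncorrelated (Theorem 3). Theorem 2 gives a matching minimax lower bound.

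### 1.1 Technical contribution and related work

Reweighting the sample simulates a translation of the features by a vector $v$. The mean label after translation is a sum of ridge functions of $v$, whatever the feature distribution. We estimate its Hessian at selected shifts. At $v=0$ this is the principal Hessian directions matrix of Li (1992), in the score form used by Yang et al. (2017) and Babichev and Bach (2018).

The difficulty is to select the shifts, since a random one is almost orthogonal to every profile. We show that the directions found so far always contain a shift that exposes a new component. We also show that errors do not compound from round to round. Monotonicity and boundedness of the responses supply all the non-degeneracy that is needed.

The closest earlier results are the following.

- **Gaussian multi-index models.** Damian, Lee and Bruna (2025) recover the span from $O(d)$ samples if the model's generative leap exponent is at most two. There $k$ is fixed, and the constant depends on the model in an unspecified way.
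- **Gaussian sigmoid mixtures.** Ioannidis and Montanari (2017) recover the profiles from $O(d)+e^{\mathrm{poly}(k)}$ samples, using the theorem of SIM. Fu, Chi and Liang (2018), following Zhong et al. (2017), obtain the rate $\sqrt{d\log n/n}$ for equally weighted logistic components. Their constant can be exponential in $k$.
- **Known densities.** Sedghi, Janzamin and Anandkumar (2016) decompose a third-order score tensor. They need its coefficients to be nonzero, and their sample size is superlinear in $d$. Fornasier, Vybíral and Daubechies (2018) use gradients and Hessians, and assume that these form well-conditioned systems of full rank.
- **Unknown log-concave densities.** Diakonikolas, Kane and Ma (2026) bound the classification error for functions of $k$ halfspaces. Their sample size is a polynomial in $d$ whose degree depends on $k$.
- **Dependent profiles.** Chen, De and Vijayaraghavan (2022) learn $\Delta$-separated halfspaces from $d^{O(\log k/\Delta^2)}$ Gaussian samples. Diakonikolas, Kane and Sun (2023) show that statistical query algorithms need superpolynomial complexity in that setting.

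To our knowledge, Theorem 1 is the first guarantee for all mixtures (1) with non-Gaussian features and a sample size linear in $d$.

Several ingredients are borrowed. Growing a subspace from directions already found is used by Chen and Meka (2020), Diakonikolas et al. (2025) and Damian et al. (2025). Gaussian reweighting is used by Ioannidis and Montanari (2017). We separate components by Jennrich's simultaneous diagonalization (see Leurgans et al., 1993). Yeredor (2000) and Goyal et al. (2014) apply it to Hessians away from the origin in independent component analysis. We boost confidence by the usual metric median (see Hsu and Sabato, 2016).

## 2 Problem Formulation

### 2.1 Model

We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying (1), with $k\ge2$ and positive weights summing to one. Each response $f_\ell:\mathbb R\to[0,1]$ is unknown, non-decreasing and non-constant. It may be discontinuous.

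Scales and offsets are absorbed into $f_\ell$, so we take $\|u_\ell\|=1$. The matrix $\mathbf U=[u_1,\dots,u_k]$ has smallest singular value at least $\sigma\in(0,1]$. We put $g_\ell=2f_\ell-1$ and
$$F(x)=\mathbb E[Y\mid X=x]=\sum_\ell p_\ell g_\ell(\langle u_\ell,x\rangle).$$

The features have a density $\pi=e^{-V}$ with
$$V\in C^2(\mathbb R^d),\qquad \|\nabla^2V(x)\|\le1\quad\text{for all }x.\tag{2}$$
Any other finite bound reduces to this one by rescaling. Examples include Gaussians, finite Gaussian mixtures with a common covariance, and products of logistic or Cauchy laws. We assume neither log-concavity nor finite moments.

### 2.2 Subspace and Profile Estimation

We consider two tasks.

> **Subspace Estimation:** Find a $k$-dimensional space $\hat U$ whose largest principal angle $d_P(U,\hat U)$ with $U=\operatorname{span}(u_1,\dots,u_k)$ is small.

> **Profile Estimation:** Find each $u_\ell$, up to a relabeling of the components.

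The weights are in general not identifiable when the responses are unknown.

### 2.3 Technical Preliminary

Matrix norms are operator norms. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

Write $s=\nabla V$ for the score, and set
$$s_z=\langle z,s\rangle,\qquad S=ss^T-\nabla^2V,\qquad \omega_v(x)=e^{V(x)-V(x-v)}.$$
By (2),
$$|\log\omega_v(x)-\langle v,s(x)\rangle|\le\|v\|^2/2.\tag{3}$$
Since $\mathbb E\,\omega_v(X)=1$, this gives the known sub-Gaussian bound for the score (see Altschuler and Chewi, 2024):
$$\mathbb E\,e^{\langle v,s(X)\rangle}\le e^{\|v\|^2/2}.\tag{4}$$
In particular $\mathbb Es_z=0$ and $\mathbb Es_z^2\le1$ for unit $z$. We also use Stein's identity $\mathbb E[s_z\Phi]=\mathbb E[\partial_z\Phi]$. It holds for locally Lipschitz $\Phi$ when $\Phi$, $s_z\Phi$ and $\partial_z\Phi$ are integrable.

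Define the *smoothed responses* $h_\ell(t)=p_\ell\,\mathbb E\,g_\ell(\langle u_\ell,X\rangle+t)$. A change of variables gives
$$\mathbb E[Y\omega_v(X)]=\mathbb EF(X+v)=\sum_\ell h_\ell(\langle u_\ell,v\rangle).$$
By (2)–(4), we may differentiate twice in $v$ under the first expectation. The same applies to each component separately. Hence $h_\ell\in C^2$, and
$$r:=\mathbb E[Ys(X)]=\sum_\ell h_\ell'(0)\,u_\ell,\tag{5}$$
$$H(v):=\mathbb E[Y\omega_v(X)S(X-v)]=\mathbb E[F(X+v)S(X)]=\sum_\ell h_\ell''(\langle u_\ell,v\rangle)\,u_\ell u_\ell^T.\tag{6}$$

Put $\phi_\ell=h_\ell''-h_\ell''(0)$. Let $\alpha,\beta\in(0,1]$ and $\tau>0$ satisfy
$$h_\ell'(0)\ge\alpha,\qquad \max_{|t|\le\tau}|\phi_\ell(t)|\ge\beta\qquad\text{for all }\ell.\tag{7}$$
This is not an additional assumption. By Lemma 1, such an $\alpha$ always exists, and one may always take $\tau=2/\alpha$ and $\beta=\alpha^2/2$.

The algorithm uses a surrogate $\hat V\in C^2$ for $V$, fixed independently of the sample. It need not be normalized. Define $\hat s,\hat S,\hat\omega_v$ from $\hat V$ as above, and put
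$$\eta=\sup_{\|z\|=1}\|\hat s_z(X)-s_z(X)\|_{L^2},\qquad \zeta=\sup_x\|\nabla^2\hat V(x)-\nabla^2V(x)\|.$$
We call $\hat V$ *$\xi$-accurate* if
$$\|\nabla^2\hat V\|\le1,\qquad \mathbb E\,e^{\langle v,\hat s(X)\rangle}\le2e^{\|v\|^2}\ \text{ for all }v,\qquad \eta+\sqrt{\eta\zeta}\le\xi.\tag{8}$$
The true potential is $0$-accurate. Since $\zeta\le2$, only the score has to be accurate, and only one direction at a time.

## 3 Subspace and Profile Estimation

### 3.1 Shifted Spectra Algorithm

Set
$$R=\max\{1,4k\tau/\sigma\},\qquad \mathcal T=\tfrac{\beta}{80}\mathbb Z\cap[-R,R],\qquad \delta'=\frac{\delta}{10k^3|\mathcal T|^2}.$$
For a matrix $E=[e_1,\dots,e_k]$ with orthonormal columns, define the grid of shifts
$$\mathcal G(E)=\{te_i+t'e_{i'}:\ i<i',\ t,t'\in\mathcal T\}.$$
On a batch of $N$ samples, and for $j\in\{k,d\}$, we estimate $H(v)$ by
$$\hat H_j(v)=\frac1N\sum_iY_i\min\{\hat\omega_v(X_i),K_j\}\,\hat S(X_i-v),\qquad K_j=\sqrt{\frac{N}{j+\log(1/\delta')}}.$$
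Let $\mathrm{top}_k(M)$ consist of the $k$ leading left singular vectors of $M$, completed arbitrarily if the rank is below $k$.

**Algorithm 1 (ShiftedSpectra).** *Input:* the sample, $\hat V$, and $k,\sigma,\tau,\beta,\delta$.

1. Split the sample into thirds. Split the first third into equal batches $0,\dots,k$.
2. Let $\hat r$ be the average of $Y_i\hat s(X_i)$ on batch $0$. Set $\hat M\leftarrow\hat r$ and $E\leftarrow\mathrm{top}_k(\hat M)$.
3. For each of the batches $1,\dots,k$: append to $\hat M$ the columns of $\hat H_d(v)-\hat H_d(0)$ for all $v\in\mathcal G(E)$, then set $E\leftarrow\mathrm{top}_k(\hat M)$.
4. On the second third, compute $\hat B_v=E^T(\hat H_k(v)-\hat H_k(0))E$ for $v\in\mathcal G(E)$.
5. Repeat $\lceil8\log(2/\delta)\rceil$ times: draw $x,y$ independently and uniformly from $[-1,1]^{\mathcal G(E)}$, and record the set of unit eigenvectors of $(\sum_vy_v\hat B_v)(\sum_vx_v\hat B_v)^{-1}$.
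6. Keep the recorded set $\{\pm\hat a_1,\dots,\pm\hat a_k\}$ that is the center of the smallest Hausdorff ball containing more than half of the recorded sets.
7. Set $\tilde u_\ell=E\hat a_\ell$, and let $(\tilde w_\ell)$ be the dual basis in $\operatorname{range}(E)$. If $\langle\tilde w_\ell,\hat r\rangle<0$, negate $\tilde u_\ell$ and $\tilde w_\ell$.
8. On the last third, find the longest of the vectors $\hat H_d(t\tilde u_\ell)\tilde w_\ell$, $t\in\mathcal T\cap[-1,1]$. Let $\hat u_\ell$ be its normalization, signed so that $\langle\hat u_\ell,\tilde u_\ell\rangle\ge0$.

*Output:* $\hat U=\operatorname{range}(E)$, the estimates $\tilde u_\ell$, and the refined estimates $\hat u_\ell$.

**Exploration** (lines 2–3). Each round shifts the features along the current estimate of the span. This exposes at least one more profile.

**Separation** (lines 4–7). The profiles are separated inside the $k$-dimensional estimate. If the matrix in line 5 is undefined or lacks $k$ distinct real eigenvalues, we record the signed coordinate vectors.

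**Refinement** (line 8). Multiplying a Hessian by a dual vector isolates a single term of (6).

### 3.2 Main Result

Define
$$\Lambda=\frac{k\,e^{R^2}}{\alpha\beta\sigma},\qquad \kappa_\ell=\max_{|t|\le1}|h_\ell''(t)|,$$
$$\varepsilon_d=\sqrt{\frac{d+\log(1/\delta)}n}+\xi,\qquad \varepsilon_0=\sqrt{\frac{\log(1/\delta)}n}+\xi.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume the model of Section 2.1. Let $\hat V$ be $\xi$-accurate, let $\delta\in(0,1/2]$, and suppose $\Lambda^C\varepsilon_d\le1$. Then with probability at least $1-\delta$, after relabeling:*

*(a) The span and all profiles are recovered:*
$$\sin d_P(U,\hat U)\le\Lambda^C\varepsilon_d,\qquad \max_\ell\|\tilde u_\ell-u_\ell\|\le\Lambda^C\varepsilon_d.$$

*(b) For each $\ell$ with $\kappa_\ell\ge\beta/2$, and hence for every $\ell$ if $\tau\le1$,*
$$\|\hat u_\ell-u_\ell\|\le\frac{C}{\kappa_\ell\,\sigma}\sqrt{\frac dn}+\Lambda^C\varepsilon_0.$$

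The algorithm uses $\Lambda^C(nd^2+\log^2(1/\delta))$ arithmetic operations. Here we count spectral decompositions as cubic, and an evaluation of $\hat V$ and its two derivatives as $O(d^2)$.

With $\tau=2/\alpha$ and $\beta=\alpha^2/2$ we have $\Lambda\le\exp(Ck^2/(\alpha\sigma)^2)$. So for a known density, *every* mixture (1) is learned to accuracy $\epsilon$ from
$$n=C(k,\alpha,\sigma)\,\frac{d+\log(1/\delta)}{\epsilon^2}$$
samples.

In the next two results the density is unknown. Let $\mu$ and $\Sigma\succ0$ be the mean and covariance of $X$, and put $W=\Sigma^{-1/2}(X-\mu)$. We write (1) in terms of $W$, and measure $\alpha$, $\sigma$ and all errors in these coordinates. Returning to the original coordinates multiplies errors by at most $2\sqrt{\operatorname{cond}(\Sigma)}$. The algorithms are given $k$ and the numerical bounds in the statements.

**Corollary 1 (Gaussian features).** *Let $X\sim\mathcal N(\mu,\Sigma)$ with $\mu,\Sigma$ arbitrary and unknown. Suppose $p_\ell\ge p$ and $\mathbb E[Zg_\ell(Z)]\ge a>0$ for all $\ell$, where $Z\sim\mathcal N(0,1)$. Put $L=(p\sigma)^{-C(a)}$. If $n\ge L(d+\log(1/\delta))$, then with probability at least $1-\delta$ the span and all profiles are recovered with error at most*
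$$\sqrt{L\,(d+\log(1/\delta))/n},$$
*in time polynomial in $n$.*

Some $a>0$ always exists, and $a=\sqrt{2/\pi}$ for halfspaces through the mean. Corollary 1 thus covers every instance of the theorem of SIM.

**Corollary 2 (independent coordinates).** *Suppose the coordinates of $W$ are independent, with unknown densities $e^{-V_i}$. Suppose $V_i\in C^2$, $|V_i''|\le B$, each $W_i$ has log-Sobolev constant at most $B$, and $\operatorname{cond}(\Sigma)\le B$. For every $\epsilon>0$, if*
$$n\ge C(k,\alpha,\sigma,B,\epsilon)\,(d+\log(1/\delta)),$$
*then with probability at least $1-\delta$ the span and all profiles are recovered with error at most $\epsilon$, in time polynomial in $n$.*

Both corollaries are proved in Appendix C.

## 4 Proof of Theorem 1

We begin with the smoothed responses.

**Lemma 1.** *For every unit vector $u$ and non-decreasing $g:\mathbb R\to[-1,1]$,*
$$\mathbb E\big[(1+s_u(X)^2)\,|g(\langle u,X\rangle+t)-g(\langle u,X\rangle)|\big]\le10|t|.\tag{9}$$
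*Moreover, $0<h_\ell'(0)\le p_\ell$, $|h_\ell''|\le2p_\ell$, and $h_\ell''$ is $10$-Lipschitz. If $h_\ell'(0)\ge\alpha$, then $\max_{|t|\le2/\alpha}|\phi_\ell(t)|\ge\alpha^2/2$.*

*Proof.* Stein's identity gives $\mathbb E|s_u|^3=2\mathbb E[|s_u|\partial_us_u]\le2$. Hence $\psi=(1+s_u^2)\pi$ satisfies
$$\int|\partial_u\psi|\le3\mathbb E|s_u|+\mathbb E|s_u|^3\le5.$$
On almost every line parallel to $u$, the function $\psi$ is integrable, so its supremum is at most its total variation. Its integral over any hyperplane normal to $u$ is therefore at most $5$. Monotonicity gives $\int|g(z+t)-g(z)|\,dz\le2|t|$, and (9) follows.

Apply (5) and (6) to a single component, with $u=u_\ell$:
$$h_\ell'(0)=p_\ell\mathbb E[g_\ell(\langle u,X\rangle)s_u],\qquad h_\ell''(t)=p_\ell\mathbb E[g_\ell(\langle u,X\rangle+t)\,u^TSu].$$
Since $|u^TSu|\le1+s_u^2$, the upper bounds follow, and (9) gives the Lipschitz bound.

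For positivity, choose $b>0$ with $g_\ell(b)>g_\ell(-b)$. For $0<t\le1$,
$$\int_{-b-1}^{b}\big(g_\ell(z+t)-g_\ell(z)\big)\,dz\ge t\,\big(g_\ell(b)-g_\ell(-b)\big).$$
The density of $\langle u,X\rangle$ is bounded below on $[-b-1,b]$, because $\pi$ is continuous and positive. Thus $h_\ell'(0)>0$.

Finally, let $T=2/\alpha$. Since $|h_\ell|\le1$, Taylor's formula gives
$$2\ge h_\ell(T)-h_\ell(-T)=2Th_\ell'(0)+\int_0^T(T-t)\big(\phi_\ell(t)-\phi_\ell(-t)\big)dt\ge4-T^2\max_{|t|\le T}|\phi_\ell(t)|.\qquad\square$$

The next lemma controls the estimates. It is proved in Appendices A and B.

**Lemma 2.** *Fix $v\in\mathbb R^d$ and a matrix $E\in\mathbb R^{d\times j}$ with orthonormal columns. On a batch of size $N$, each of the following holds with probability at least $1-\delta'$:*
$$\|E^T(\hat H_j(v)-H(v))E\|\le e^{C(1+\|v\|^2)}\Big(\sqrt{\tfrac{j+\log(1/\delta')}N}+\xi\Big),$$
$$\|\hat r-r\|\le C\sqrt{\tfrac{d+\log(1/\delta')}N}+\xi.$$

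The algorithm forms at most $4k^3|\mathcal T|^2$ estimates. Each uses a shift of norm at most $2R$ and a basis that are determined before its batch is read. So all these bounds hold together with probability at least $1-\delta/2$. We work on that event.

For the rest of this section, $x\lesssim y$ means $x\le\Lambda^Cy$ for an absolute $C$. Then $|\mathcal G(E)|\lesssim1$. All estimation errors are $\lesssim\varepsilon_d$, and those of line 4 are $\lesssim\varepsilon_0$. By taking the constant in Theorem 1 large, we may assume that each quantity shown below to be $\lesssim\varepsilon_d$ is smaller than any prescribed fixed power of $1/\Lambda$.

By (6),
$$D(v):=H(v)-H(0)=\sum_\ell c_\ell(v)\,u_\ell u_\ell^T,\qquad c_\ell(v):=\phi_\ell(\langle u_\ell,v\rangle).$$
If $|t|,|t'|\le R$, rounding them toward zero moves $te_i+t'e_{i'}$ into $\mathcal G(E)$. By Lemma 1, this changes each $c_\ell$ by at most $\beta/4$. Write $P=EE^T$ and $P^\perp=I-P$.

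**Lemma 3.** *After line 3, $\|P^\perp u_\ell\|\lesssim\varepsilon_d$ for every $\ell$.*

*Proof.* At any stage, let $M$ be the population version of $\hat M$. It consists of $r$ and the blocks $D(v)$ at the shifts used so far. Whatever these shifts are, the range of $M$ lies in $U$. So the $(k+1)$-st singular value of $\hat M$ is at most $\|\hat M-M\|$, and
$$\|P^\perp M\|\le2\|\hat M-M\|\lesssim\varepsilon_d.\tag{10}$$
This bound does not use the accuracy of earlier bases. In particular, its exponent is the same in every round.

Call $\ell$ *exposed* if $|c_\ell(v)|\ge\beta/2$ at some shift used so far. Let $(w_\ell)$ be the basis of $U$ dual to $(u_\ell)$, so that $\|w_\ell\|\le1/\sigma$. Since $D(v)w_\ell=c_\ell(v)u_\ell$, every exposed $\ell$ satisfies
$$\|P^\perp u_\ell\|\le\frac{2}{\beta\sigma}\|P^\perp M\|\lesssim\varepsilon_d.\tag{11}$$
It therefore suffices to show that each round exposes a new index while one remains.

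Let $J\neq\emptyset$ be the set of unexposed indices at the start of a round. Put
$$r_J=\sum_{\ell\in J}h_\ell'(0)u_\ell,\qquad \alpha_J=\Big(\sum_{\ell\in J}h_\ell'(0)^2\Big)^{1/2}.$$
The vector $r_J$ is $r$ minus its exposed terms, so (10) and (11) give $\|P^\perp r_J\|\lesssim\varepsilon_d$. Also $\|r_J\|\ge\sigma\alpha_J\ge\sigma\alpha$. Hence $\|Pr_J\|\ge\|r_J\|/2$, and Cauchy–Schwarz gives
$$\frac{\sigma\alpha_J}2\le\|Pr_J\|\le\alpha_J\Big(\sum_{\ell\in J}\sum_{i=1}^k\langle u_\ell,e_i\rangle^2\Big)^{1/2}.$$
So $|\langle u_\ell,e_i\rangle|\ge\sigma/(2k)$ for some $\ell\in J$ and some $i$. As $t$ ranges over $[-R,R]$, the number $\langle u_\ell,te_i\rangle$ covers $[-\tau,\tau]$. By (7) and rounding, this round exposes $\ell$. $\square$

From now on $E$ is the final basis. Put $a_\ell=E^Tu_\ell$ and $A=E^T\mathbf U$. By Lemma 3, $1/2\le\|a_\ell\|\le1$ and $\sigma_{\min}(A)\ge\sigma/2$.

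Let $\bar u_\ell=Pu_\ell/\|Pu_\ell\|$, and let $(\bar w_\ell)$ be the dual basis in $\operatorname{range}(E)$. Then
$$\|\bar w_\ell\|\le2/\sigma,\qquad \langle\bar w_\ell,u_j\rangle=\|a_\ell\|\,\mathbf 1\{j=\ell\}.\tag{12}$$
The separation step finds these projected profiles with an error that does not involve $d$.

**Lemma 4.** *With probability at least $1-\delta/2$ over line 5, after relabeling, $\|\tilde u_\ell-\bar u_\ell\|+\|\tilde w_\ell-\bar w_\ell\|\lesssim\varepsilon_0$ for every $\ell$.*

*Proof.* We first show that the grid distinguishes any two components. Fix $\ell\ne j$. The parallelogram spanned by $a_\ell$ and $a_j$ has area at least $\sigma/4$. So for some $i<i'$,
$$|a_{\ell i}a_{ji'}-a_{\ell i'}a_{ji}|\ge\sigma/(4k).$$
Consider $v=t(a_{ji'}e_i-a_{ji}e_{i'})$ with $|t|\le R$. Then $\langle u_j,v\rangle=0$, while $\langle u_\ell,v\rangle$ covers $[-\tau,\tau]$. After rounding, we obtain $v\in\mathcal G(E)$ with
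$$|c_\ell(v)|\ge3\beta/4,\qquad |c_j(v)|\le\beta/4.\tag{13}$$

Now consider one repetition of line 5. View $c_\ell$ as a vector indexed by $\mathcal G(E)$, and put $\lambda_\ell=\langle x,c_\ell\rangle$ and $\nu_\ell=\langle y,c_\ell\rangle$. Applying (13) in both orders gives
$$\|\lambda_jc_\ell-\lambda_\ell c_j\|_\infty\ge\tfrac\beta2\max\{|\lambda_\ell|,|\lambda_j|\}.$$
For any fixed $c\neq0$, conditioning on all but one coordinate shows that $\Pr(|\langle x,c\rangle|\le\theta\|c\|_\infty)\le\theta$. Use this with $\theta=1/(4k^2)$, first for $x$ and then for $y$ given $x$. With probability at least $3/4$,
$$|\lambda_\ell|\ge\theta\beta/2,\qquad |\lambda_j\nu_\ell-\lambda_\ell\nu_j|\ge\theta^2\beta^2/4\qquad\text{for all }\ell\ne j.$$
Call such a repetition good. Since $|\lambda_\ell|,|\nu_\ell|\lesssim1$, the ratios $\rho_\ell=\nu_\ell/\lambda_\ell$ are then separated by some $\Delta\ge\Lambda^{-C}$.

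The two sums in line 5 equal $A\operatorname{diag}(\nu)A^T$ and $A\operatorname{diag}(\lambda)A^T$, up to errors $\lesssim\varepsilon_0$. In a good repetition the latter matrix has an inverse of norm $\lesssim1$. The matrix being diagonalized is therefore
$$A\big(\operatorname{diag}(\rho)+\mathcal E\big)A^{-1},\qquad \|\mathcal E\|\lesssim\varepsilon_0,$$
and we may assume $\|\mathcal E\|<\Delta/4$.

By the Bauer–Fike theorem and continuity, $\operatorname{diag}(\rho)+\mathcal E$ has exactly one eigenvalue $\hat\rho_\ell$ within $\|\mathcal E\|$ of each $\rho_\ell$. This eigenvalue is real, since non-real ones come in conjugate pairs. Its unit eigenvector $z$ satisfies $\|(\operatorname{diag}(\rho)-\hat\rho_\ell I)z\|\le\|\mathcal E\|$. So the coordinates of $z$ other than the $\ell$-th have norm at most $2\|\mathcal E\|/\Delta$. Multiplying by $A$ and normalizing, we find that the recorded set is within Hausdorff distance $\epsilon\lesssim\varepsilon_0$ of
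$$\mathcal A=\{\pm a_\ell/\|a_\ell\|:\ \ell\le k\}.$$

By Hoeffding's inequality, more than half of the repetitions are good with probability at least $1-\delta/2$. The ball selected in line 6 then has radius at most $2\epsilon$ and contains a good set. Its center is thus within $3\epsilon$ of $\mathcal A$. The $2k$ points of $\mathcal A$ are $\sigma/2$-separated, so they are matched one-to-one with the selected points.

This proves the claim for $\tilde u_\ell$ up to sign. The claim for $\tilde w_\ell$, with the same sign, follows by perturbing a matrix inverse of norm at most $2/\sigma$. Finally, (5) and (12) give $\langle\bar w_\ell,r\rangle\ge\alpha/2$. So line 7 chooses the signs correctly. $\square$

Lemmas 3 and 4 prove part (a), because $\sin d_P(U,\hat U)\le\|P^\perp\mathbf U\|/\sigma$ and $\|\bar u_\ell-u_\ell\|\le2\|P^\perp u_\ell\|$. The last lemma gives part (b).

**Lemma 5.** *On the event of Lemma 4, if $\kappa_\ell\ge\beta/2$, then $\|\hat u_\ell-u_\ell\|\le\frac C{\kappa_\ell\sigma}\sqrt{d/n}+\Lambda^C\varepsilon_0$.*

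*Proof.* By (6) and (12), we have exactly
$$H(t\tilde u_\ell)\bar w_\ell=b_tu_\ell,\qquad b_t=\|a_\ell\|\,h_\ell''(t\langle u_\ell,\tilde u_\ell\rangle).$$
In line 8 the shifts have norm at most $1$, and the batch is a third of the sample. Also $\|H(v)\|\le2$ and $\|\tilde w_\ell\|\le3/\sigma$. Lemmas 2 and 4 give
$$\|\hat H_d(t\tilde u_\ell)\tilde w_\ell-b_tu_\ell\|\le\epsilon:=\frac C\sigma\sqrt{\frac dn}+\Lambda^C\varepsilon_0.$$
We may assume $\epsilon\le\kappa_\ell/16$ and $\|\tilde u_\ell-u_\ell\|\le\beta/80$. Since $h_\ell''$ is $10$-Lipschitz,
$$\max_{t\in\mathcal T\cap[-1,1]}|b_t|\ge\tfrac12(\kappa_\ell-\beta/4)\ge\kappa_\ell/4.$$
The longest vector therefore has $|b_t|\ge\kappa_\ell/4-2\epsilon\ge\kappa_\ell/8$. Its normalization is within $16\epsilon/\kappa_\ell\lesssim\varepsilon_d$ of $\pm u_\ell$, and comparison with $\tilde u_\ell$ fixes the sign. $\square$

## 5 Lower Bounds

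**Optimality of the rate.** The leading term in Theorem 1(b) cannot be improved.

**Theorem 2.** *Let $X\sim\mathcal N(0,I_d)$ with $d\ge\max\{2k,C\}$. Let every response be $f(t)=(1+e^{-t})^{-1}$, and let the weights be known, with $p_1=p_2=p=\min_\ell p_\ell$. For every $\sigma\in(0,1]$ and every estimator, there are profiles with $\sigma_{\min}(\mathbf U)=\sigma$ for which, with probability at least $1/2$ and under every relabeling,*
$$\max_\ell\|\hat u_\ell-u_\ell\|\ge c\min\Big\{\sigma,\frac1{p\sigma}\sqrt{\frac dn}\Big\}.$$
*The same holds for subspace estimation, with $\sin d_P(U,\hat U)\ge c\min\{1,(p\sigma^2)^{-1}\sqrt{d/n}\}$.*

*Proof.* Let $\mathbf e_i$ denote the coordinate vectors. For a unit vector $z\perp\mathbf e_1,\dots,\mathbf e_{k-1}$, take
$$u_{1,2}=\sqrt{1-\sigma^2/2}\;\mathbf e_1\pm\frac{\sigma}{\sqrt2}z,\qquad u_\ell=\mathbf e_{\ell-1}\quad(\ell\ge3).$$
Then $\sigma_{\min}(\mathbf U)=\sigma$. Let $q_z(x)$ be the probability in (1). The derivative of $y\mapsto f(t+y)+f(t-y)$ has magnitude at most $|y|$, so
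$$|q_z(x)-q_{z'}(x)|\le p\sigma^2\,|\langle z-z',x\rangle|\,\big(|\langle z,x\rangle|+|\langle z',x\rangle|\big).$$
By convexity, $1/(q_z(1-q_z))\le\sum_\ell p_\ell(2+2\cosh\langle u_\ell,x\rangle)$, and this has bounded $L^2$ norm. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence and apply Cauchy–Schwarz. For one sample, the divergence is at most $Cp^2\sigma^4\|z-z'\|^2$.

For $\rho\le1/2$, take $z=\sqrt{1-\rho^2}\,\mathbf e_k+\rho y$. Here $y$ ranges over a $1/2$-separated set of at least $e^{cd}$ unit vectors in the last $d-k$ coordinates. Distinct choices give profile sets at distance at least $c\sigma\rho$, and subspaces with $\sin d_P\ge c\rho$. Fano's inequality with $\rho=c\min\{1,(p\sigma^2)^{-1}\sqrt{d/n}\}$ gives both claims. $\square$

In this model $\kappa_\ell=cp_\ell$, and Appendix C gives $\Lambda\le(p\sigma)^{-C}$ with $\tau\le1$. Suppose $d$ and $n/d$ both exceed $(p\sigma)^{-C}$. Then the minimax profile error is
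$$\Theta\Big(\frac1{p\sigma}\sqrt{\frac dn}\Big),$$
with absolute constants, and Algorithm 1 attains it. The span of the $\hat u_\ell$ is optimal within a factor $C\sqrt k$.

**Decorrelation is not enough.** A statistical query algorithm with tolerance $t$ accesses the data only by asking for $\mathbb E\varphi(X,Y)$, where $|\varphi|\le1$. Each answer may be wrong by $t$, which corresponds to about $t^{-2}$ samples.

**Theorem 3.** *For every integer $m\ge2$ there are $k,\alpha,\sigma$ with the following property. Consider uniform mixtures of $k$ logistic classifiers with these parameters. Let the feature density be unknown, with mean $0$, covariance $I$, and $\frac12I\preceq\nabla^2V\preceq2I$. For large $d$, no algorithm making $d^{O(1)}$ queries of tolerance $d^{-m/4}$ achieves $\sin d_P(U,\hat U)\le1/2$ with probability $1/2$ on all such instances.*

We start from the planar example in Diakonikolas, Kane and Sun (2023), whose profiles are linearly dependent. We make them independent and compensate by perturbing the density. The last step is the hidden-subspace argument of Diakonikolas, Kane and Stewart (2017).

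*Proof.* Let $k=2m+1$, $Z\sim\mathcal N(0,I_k)$ and $g(t)=\tanh(t/2)$. Put $u(t)=(\cos t,\sin t,0,\dots,0)\in\mathbb R^k$ and
$$F_0(x)=\frac1k\sum_{\ell=1}^kg(\langle u(2\pi\ell/k),x\rangle).$$
For a polynomial $q$ of degree at most $2m$, the function $t\mapsto\mathbb E[g(\langle u(t),Z\rangle)q(Z)]$ is a trigonometric polynomial of degree below $k$. It has no constant term, since $g$ is odd. Hence $\mathbb E[F_0q]=0$. Also $F_0\not\equiv0$, because along almost every ray it tends to an average of an odd number of signs.

Let $\mathcal P$ be the polynomials of degree at most $m$. Suppose $q_1+F_0q_2$ vanishes on a ball, with $q_1,q_2\in\mathcal P$. By analyticity it vanishes everywhere. Then $\mathbb Eq_1^2=-\mathbb E[F_0q_1q_2]=0$, and so $q_1=q_2=0$.

Fix a nonzero, smooth, compactly supported $\chi\ge0$. We have shown that the bilinear form
$$\mathbb E[\chi\,(q_1+Fq_2)(q_3+Fq_4)]$$
on $\mathcal P^2$ is positive definite when $F=F_0$. It remains uniformly so when $F$ is obtained by moving the profiles to nearby linearly independent unit vectors. We can therefore solve for $\rho=\chi\,(q_1+Fq_2)$ such that
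$$\mathbb E[\rho q]=0,\qquad \mathbb E[\rho Fq]=-\mathbb E[Fq]\qquad\text{for all }q\in\mathcal P.\tag{14}$$
The right-hand sides tend to zero with the perturbation, and hence so does $\|\rho\|_{C^2}$.

Fix the perturbation so small that $(1+\rho)$ times the Gaussian density is positive and satisfies the Hessian bounds. By (14), this is a probability density with mean $0$ and covariance $I$. It determines $\alpha,\sigma>0$, independently of $d$.

Let $O\in\mathbb R^{d\times k}$ be a uniformly random matrix with orthonormal columns. Let $\mathbb P_0$ be the law of a standard Gaussian vector with an independent uniform label. Define $\mathbb P_O$ by its density with respect to $\mathbb P_0$:
$$1+\psi_O(x,y)=(1+\rho(O^Tx))(1+yF(O^Tx)).$$
Each $\mathbb P_O$ is an instance of the stated kind. By (14), neither $\rho$ nor $(1+\rho)F$ has Hermite components of degree at most $m$. Under two embeddings $O,O'$, components of degree $i$ correlate through $(O^TO')^{\otimes i}$. Thus, in $L^2(\mathbb P_0)$,
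$$|\langle\psi_O,\psi_{O'}\rangle|\le C_m\|O^TO'\|^{m+1}.$$
For independent $O,O'$ we have $\mathbb E\|O^TO'\|^i\le C_{k,i}d^{-i/2}$. So for every query $\varphi$ and integer $j\ge1$,
$$\mathbb E_O\langle\varphi,\psi_O\rangle^{2j}\le\big\|\mathbb E_O\psi_O^{\otimes2j}\big\|=\big(\mathbb E\langle\psi_O,\psi_{O'}\rangle^{2j}\big)^{1/2}\le C_{m,j}\,d^{-j(m+1)/2}.$$
By Markov's inequality, the expectation under $\mathbb P_0$ is a valid answer except with probability $C_{m,j}d^{-j/2}$.

Fix the algorithm's randomness and run it on these answers. For large fixed $j$, all of them are valid with probability $1-o(1)$. The resulting output does not depend on $O$, so it has $\sin d_P\le1/2$ with probability $O(k/d)$. $\square$

## 6 Conclusions

A mixture of linearly independent monotone classifiers can be learned from $O(d)$ samples under any approximately known density with bounded log-Hessian. Gaussianity, genericity and smoothness of the responses are all unnecessary. Within the statistical query model, some information about the density beyond its covariance is necessary.

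Some gaps remain. For non-Gaussian features, our constant can be exponential in $(k/(\alpha\sigma))^2$. The sharp constant in Theorem 1(b) dominates only when $d$ is large and $\xi$ is small compared with $\sqrt{d/n}$. Corollary 2 gives no explicit dependence on $\epsilon$. Finally, unlike the method of SIM, Algorithm 1 takes bounds on the model parameters as input.

## Appendix A. A Large-Deviation Bound

In this appendix and the next, $L$ denotes a quantity of the form $e^{C(1+\|v\|^2)}$. Put
$$\bar H(v)=\mathbb E[Y\hat\omega_v(X)\hat S(X-v)].$$

**Lemma 6.** *In the setting of Lemma 2, $\|E^T(\hat H_j(v)-\bar H(v))E\|\le L/K_j$ with probability at least $1-\delta'$.*

*Proof.* We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose $\mathbb E|T|^q\le\frac{q!}2\nu^2b^{q-2}$ for all integers $q\ge2$. Then the average of $N$ independent copies of $T$ is within $\nu\sqrt{2t/N}+bt/N$ of its mean, with probability at least $1-2e^{-t}$.

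Write $K=K_j$. Fix a unit vector $z\in\operatorname{range}(E)$ and put $Z=z^T\hat S(X-v)z$. By (8),
$$|Z|\le1+(|\hat s_z(X)|+\|v\|)^2,\qquad \hat\omega_v\le e^{\langle v,\hat s\rangle+\|v\|^2/2}.$$
Hence $\|Z\|_{L^q}\le C(1+\|v\|^2)q$ and $\|\hat\omega_v\|_{L^4}\le L$. For $T=Y\min\{\hat\omega_v,K\}Z$, Cauchy–Schwarz gives
$$\mathbb E|T|^q\le K^{q-2}\|\hat\omega_v\|_{L^4}^2\|Z\|_{L^{2q}}^q\le\tfrac{q!}2L^2(KL)^{q-2}.$$
With $t=4(j+\log(1/\delta'))=4N/K^2$, the deviation is at most $L/K$. Truncation changes the mean by at most $\mathbb E[\hat\omega_v^2|Z|]/K\le L/K$.

Now take a union bound over a $1/4$-net of the unit sphere of $\operatorname{range}(E)$, with at most $9^j$ points. The norm of a symmetric matrix is at most twice the largest magnitude of its quadratic form on such a net. $\square$

## Appendix B. Proof of Lemma 2

For unit $z$, the variable $Y\hat s_z(X)$ is sub-Gaussian with an absolute constant. Its mean is within $\eta$ of $\langle z,r\rangle$. A union bound over a $1/2$-net gives the claim for $\hat r$.

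By Lemma 6, it remains to prove $\|\bar H(v)-H(v)\|\le L\xi$. Put
$$\Theta=\hat V-V,\qquad \Delta(x)=\Theta(x+v)-\Theta(x),\qquad F_v(x)=F(x+v).$$
A change of variables gives $\bar H(v)=\mathbb E[F_ve^\Delta\hat S]$. By (6), for unit $z$,
$$z^T(\bar H(v)-H(v))z=\mathbb E[F_v(e^\Delta-1)z^T\hat Sz]+\mathbb E[F_v(\hat s_z^2-s_z^2)]-\mathbb E[F_v\,\partial_z^2\Theta].\tag{15}$$

The first term has magnitude at most $\mathbb E[|\Delta|\Psi]$, where $\Psi=(1+e^\Delta)|z^T\hat Sz|$. Since $\Delta\le\langle v,\hat s-s\rangle+\|v\|^2$, the bounds (4) and (8) give $\|\Psi\|_{L^4}\le L$. We have $\Delta(x)=\int_0^1\partial_v\Theta(x+tv)\,dt$. For each $t\in[0,1]$,
$$\mathbb E\big[|\partial_v\Theta(X+tv)|\,\Psi\big]\le\Big(\mathbb E\Big[\partial_v\Theta(X+tv)^2\,\frac{\pi(X+tv)}{\pi(X)}\Big]\Big)^{1/2}\Big(\mathbb E\Big[\Psi^2\frac{\pi(X)}{\pi(X+tv)}\Big]\Big)^{1/2}.$$
The first factor equals $\|\partial_v\Theta(X)\|_{L^2}\le\|v\|\eta$. The second is at most $L$, by (3) and (4). So the first term of (15) is at most $L\eta$ in magnitude.

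The second term is at most $\eta\|\hat s_z+s_z\|_{L^2}\le C\eta$ in magnitude.

For the third term we smooth the responses. For $\theta>0$, let
$$F^\theta(x)=\sum_\ell\frac{p_\ell}\theta\int_0^\theta g_\ell(\langle u_\ell,x+v\rangle+t)\,dt.$$
This function is bounded by $1$ and is $(2/\theta)$-Lipschitz. By (9), $\mathbb E|F_v-F^\theta|\le10\theta$. Stein's identity gives
$$\mathbb E[F^\theta\partial_z^2\Theta]=\mathbb E[(F^\theta s_z-\partial_zF^\theta)\,\partial_z\Theta].$$
Hence $|\mathbb E[F_v\partial_z^2\Theta]|\le10\zeta\theta+(1+2/\theta)\eta$. The infimum over $\theta$ is at most $\eta+C\sqrt{\eta\zeta}\le C\xi$. $\square$

## Appendix C. Proofs of Corollaries 1 and 2

We use half of the sample to construct $\hat V$, and run Algorithm 1 on the other half. Each step below is allotted a fixed fraction of the failure probability.

**Whitening.** In both corollaries $W$ is isotropic and sub-Gaussian. So its empirical mean and covariance have error $O(\theta)$, where $\theta=\sqrt{(d+\log(1/\delta))/n}$ (Vershynin, 2010, Theorem 5.39, and a net argument for the mean). Let $\hat\mu,\hat\Sigma$ be the empirical moments of $X$, and put
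$$W'=\hat\Sigma^{-1/2}(X-\hat\mu)=\Gamma W+b,\qquad \Gamma=\hat\Sigma^{-1/2}\Sigma^{1/2}.$$
Then $\|b\|=O(\theta)$, and the singular values of $\Gamma$ are $1+O(\theta)$. We may assume that they lie in $[1/2,2]$.

We run the algorithm on $\lambda W'$, for a constant $\lambda\ge2$. The new profiles are the normalized vectors $\Gamma^{-T}u_\ell$. The new smoothed responses are $t\mapsto h_\ell(t\|\Gamma^{-T}u_\ell\|/\lambda)$. So $(\alpha,\sigma,\tau,\beta)$ may be replaced by
$$\Big(\frac\alpha{2\lambda},\ \frac\sigma4,\ 2\lambda\tau,\ \frac\beta{4\lambda^2}\Big).$$
An estimate $\tilde u$ is reported as the direction $\hat\Sigma^{-1/2}\tilde u$. In the coordinates of $W$ this is $\Gamma^T\tilde u$, so errors change by a constant factor.

**Proof of Corollary 1.** Take $\lambda=2$ and $\hat V(x)=\|x\|^2/8$. At the point $2W'$, the surrogate score is $(\Gamma W+b)/2$ and the true score is $\Gamma^{-T}W/2$. The two Hessians are $I/4$ and $(\Gamma\Gamma^T)^{-1}/4$. The singular value decomposition gives $\|\Gamma-\Gamma^{-T}\|=O(\theta)$. Thus (2) and (8) hold with $\xi=O(\theta)$.

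It remains to bound $\Lambda$. Let $\gamma_j$ be the normalized Hermite coefficients of $g_\ell$. Then $|\gamma_j|\le1$, $\gamma_1\ge a$, and
$$h_\ell(t)/p_\ell=\mathbb E\big[g_\ell(Z)e^{tZ-t^2/2}\big]=\sum_{j\ge0}\gamma_jt^j/\sqrt{j!}.$$
In particular, we may take $\alpha=pa$. The odd part of this function is bounded by $1$. Evaluating it at $T=2/a$ gives
$$\sum_{j\ge3}|\gamma_j|T^j/\sqrt{j!}\ge1.$$
Choose $m=m(a)$ with $\sum_{j>m}T^j/\sqrt{j!}\le1/2$. Then $|\gamma_j|\ge c(a)$ for some $3\le j\le m$.

Now $\phi_\ell(t)/p_\ell=\sum_{j\ge3}j(j-1)\gamma_jt^{j-2}/\sqrt{j!}$. Let $\tau\le1$, and view the terms with $j\le m$ as a polynomial in $t/\tau$. One of its coefficients has magnitude at least $c(a)\tau^{m-2}$. All norms on polynomials of degree at most $m$ are equivalent, so
$$\max_{|t|\le\tau}|\phi_\ell(t)|/p_\ell\ge c(a)\tau^{m-2}-C(a)\tau^{m-1}.$$
Take $\tau=\tau_0(a)\sigma/k$ with $\tau_0(a)$ small. Then $R\le C$, and (7) holds with $\beta=c(a)p\tau^{m-2}$. Since $2\le k\le1/p$, we get $\Lambda\le(p\sigma)^{-C(a)}$. Theorem 1(a) completes the proof. $\square$

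**Proof of Corollary 2.** Here constants may depend on $B$. The log-Sobolev inequality tensorizes. It implies
$$\operatorname{Var}\Phi(W)\le C\,\mathbb E\|\nabla\Phi(W)\|^2,\qquad \mathbb E\,e^{\Phi(W)-\mathbb E\Phi(W)}\le e^{C\|\Phi\|_{\rm Lip}^2}\tag{16}$$
for Lipschitz $\Phi$ (Ledoux, 2001, Chapter 5). We also have $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|/\lambda_{\min}(\Sigma)^{1/2}$. Since $\operatorname{cond}(\Sigma)\le B$, this gives $\|\Gamma-I\|\le C\theta$. Hence $\|W_i'-W_i\|_{L^2}\le C\theta$ for every $i$.

We estimate $s_i=V_i'$ by score matching (Hyvärinen, 2005). The function $s_i$ is $B$-Lipschitz and $\mathbb Es_i(W_i)=0$, so $|s_i(0)|\le B$. The $B$-Lipschitz functions with $|t(0)|\le B$ form a compact set in the norm $\sup_x|t(x)|/(1+x^2)$. Those with a bounded second derivative are dense in it.

Fix $\epsilon_1>0$. By compactness there is a finite family $\mathcal S$ of such functions, depending only on $B$ and $\epsilon_1$, that approximates every $s_i$ within $\epsilon_1$ in $L^2(W_i)$. Below, $C_1$ denotes constants depending on $B$ and $\epsilon_1$. In particular, $|t''|\le C_1$ on $\mathcal S$.

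On a fresh batch, let $t_i\in\mathcal S$ minimize the empirical mean of $(t^2-2t')(W_i')$. Stein's identity gives
$$\mathbb E(t-s_i)^2(W_i)=\mathbb E(t^2-2t')(W_i)+\mathbb Es_i^2(W_i).$$
Replacing $W_i$ by $W_i'$ changes the middle expectation by at most $C_1\theta$. The losses are uniformly sub-exponential. Apply Bernstein's inequality and a union bound over the $d|\mathcal S|$ pairs. When $\theta$ is small enough in terms of $B$ and $\epsilon_1$, we obtain
$$\|t_i(W_i)-s_i(W_i)\|_{L^2}\le2\epsilon_1\qquad\text{for all }i.$$

Write $\mathbf t(x)=(t_i(x_i))_i$ and $\mathbf s(x)=(s_i(x_i))_i$. Let $\bar{\mathbf t}$ be the average of $\mathbf t(W')$ on another fresh batch. By (16) and a net argument, $\|\bar{\mathbf t}-\mathbb E\mathbf t(W')\|\le C\theta$.

Our surrogate score for $W'$ is $\mathbf t-\bar{\mathbf t}$, which is a gradient field. The true score is $\Gamma^{-T}\mathbf s(W)$ and has mean zero. In a unit direction $z$, their difference has mean $O(\theta)$. Up to an additive constant, it equals
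$$\langle z,\mathbf t(W')-\mathbf t(W)\rangle+\langle z,\mathbf t(W)-\mathbf s(W)\rangle+\langle z,(I-\Gamma^{-T})\mathbf s(W)\rangle.$$
By independence, the second and third terms have standard deviations at most $2\epsilon_1$ and $C\theta$. The gradient of the first term with respect to $W$ is
$$(\Gamma^T-I)\big(z_it_i'(W_i')\big)_i+\big(z_i(t_i'(W_i')-t_i'(W_i))\big)_i.$$
Its $L^2$ norm is at most $C_1\theta$. By (16), the first term has standard deviation at most $C_1\theta$. The score error is therefore at most $3\epsilon_1$ when $\theta$ is small.

Finally, choose $\lambda=\lambda(B)$ large. Dilation divides scores by $\lambda$ and Hessians by $\lambda^2$. Together with (16), this gives (2) and (8) with $\eta\le3\epsilon_1$ and $\zeta\le2$.

Apply Theorem 1(a) with the values of $\tau,\beta$ supplied by Lemma 1. The resulting $\Lambda$ does not depend on $\epsilon_1$. We may thus choose first $\epsilon_1$, and then $\theta$, so small that the error is at most $\epsilon$. $\square$

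## Appendix D. The Spectral Mirror at Mean Zero

We show that one round of mirroring can miss part of the span. Let $X\sim\mathcal N(0,I_d)$ with $d\ge4$. Take the logistic response, so that $g(t)=\tanh(t/2)$, and
$$u_1=\frac{\mathbf e_1-\mathbf e_2-\mathbf e_3}{\sqrt3},\qquad u_2=\mathbf e_2,\qquad u_3=\mathbf e_3,\qquad (p_1,p_2,p_3)\propto(\sqrt3,1,1).$$
By (5), $r$ is a positive multiple of $\mathbf e_1$. The mirrored matrix of SIM is therefore $Q=\sum_\ell p_\ell Q_\ell$, where
$$Q_\ell=\mathbb E\big[g(\langle u_\ell,X\rangle)\operatorname{sgn}\langle\mathbf e_1,X\rangle\,XX^T\big].$$

Let $\Pi=\operatorname{span}(\mathbf e_1,\mathbf e_2+\mathbf e_3)$. For $\ell=2,3$, symmetry gives $Q_\ell=b(\mathbf e_1\mathbf e_\ell^T+\mathbf e_\ell\mathbf e_1^T)$ with the same $b$. So $p_2Q_2+p_3Q_3$ is supported on $\Pi$. Since $u_1,\mathbf e_1\in\Pi$, the matrix $Q_1$ is a multiple of $I$ plus a matrix supported on $\Pi$.

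Thus $Q$ is scalar on $\Pi^\perp$, although $\Pi^\perp$ contains the vector $\mathbf e_2-\mathbf e_3\in U\cap r^\perp$. Rotations that fix $\Pi$ move this vector and leave both $r$ and $Q$ unchanged. So $(r,Q)$ does not determine $U$, and Lemma 4 of SIM fails at mean zero.

The proof of that lemma uses $\langle u_\ell,r\rangle>0$, which does not follow from $r$ lying in the positive cone of the profiles. Lemma 3 above needs only that *some* unexposed profile correlates with the current subspace, and this always holds.
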